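# Convex localization beyond the convex hull of the anchors, with optimal accuracy at each interior sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed convex relaxations for range-based network localization degrade outside the convex hull of the anchors. We identify the cause and remove it. Under bounded noise of relative size $\varepsilon$, every relaxation that convexifies the range constraints locally has a minimizer in which the whole network lies within $O(1/\varepsilon)$ radio ranges of the hull. The cause is symmetry under reflections. We let the nodes agree on an orientation, one bit each, and convexify over rotations only. A rigidity theorem for the convex hull of $SO(p)$ shows that, with $p+1$ anchors, the new relaxation has relative error $O(\varepsilon)$ throughout the interior of the network, whatever its size. In the plane we also determine how accuracy depends on the number and placement of the anchors. Up to constants, the best possible error at a sensor is the smaller of its distance to the anchors and $\varepsilon$ divided by the hyperbolic density of the plane punctured at the anchors. One convex program, solved by a parallel accelerated gradient method, attains this error at all interior sensors simultaneously.

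## I. Introduction

Convex relaxation lets a sensor network estimate its own geometry without a central processor or a good initial guess. The disk relaxation of Soares, Xavier and Gomes [1] is a particularly economical example. It replaces each term of the least-squares cost by its convex envelope, so that nodes only have to project onto disks.

That paper closes with two issues. Its authors observed that all the convex relaxations they tried deteriorate outside the convex hull of the anchors. They also asked how performance depends on the number and spatial distribution of the anchors. Both matter in practice, since anchors are costly and often cannot surround the monitored region. We address both questions for bounded noise.

### A. Problem statement

The nodes $\mathcal V=\{1,\dots,n\}$ have distinct true positions $z_i\in\overline\Omega$. The region $\Omega\subset\mathbb R^p$, $p\ge2$, is bounded, open and connected, and has diameter $D$. It need not be convex or known. The anchors $\mathcal A\subset\mathcal V$ have known positions, whose convex hull is $H$. Linked nodes $i\sim j$ can communicate and share a range measurement $d_{ij}=d_{ji}$. We write $B(y,s)$ for a closed ball.

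**Assumption 1.** There are $r\in(0,D]$, $\kappa\in(0,1)$ and $\varepsilon\ge0$ such that:

- (a) for each $y\in\overline\Omega$, the ball $B(y,r)$ contains $p+1$ nodes whose convex hull contains a ball of radius $\kappa r$;
- (b) nodes at distance at most $12r$ are linked, and no link is longer than $r/\kappa$;
- (c) $\big|d_{ij}-\|z_i-z_j\|\big|\le\varepsilon r$ on every link.

Thus $r$ is the radio range up to a constant factor. We call the nodes in (a) a *fat simplex at $y$*.

Assumption 1 is in force throughout, with $\varepsilon$ below a threshold that depends only on $p$ and $\kappa$. The positive constants $c,C$ depend on $p$, $\kappa$, and the shape, up to similarity, of the sets named in each statement. They never depend on $n$, $D/r$ or $\varepsilon$.

For uniformly random nodes in a Lipschitz region, (a) holds with high probability once $r\ge CD(\log n/n)^{1/p}$, because every grid cell of side $cr$ inside $\Omega$ is then occupied. Gaussian noise of standard deviation $\sigma$ satisfies (c) with $\varepsilon r=\sigma\sqrt{6\log n}$, with probability at least $1-1/n$.

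The task is to compute estimates $x_i$ of the $z_i$ by exchanging messages along links.

### B. Contributions

We prove that the convex hull problem affects every local convexification of the range constraints (Theorem 3). We then introduce an *oriented relaxation*, which in the plane still needs only projections onto disks. In every dimension it localizes sensors outside the hull with error $O(\varepsilon D)$ (Theorem 5). The reason is a rigidity property of $\operatorname{conv}SO(p)$ that $\operatorname{conv}O(p)$ lacks (Theorem 4).

For planar networks we find the optimal error of each interior sensor as an explicit function of the anchor layout, and show that the oriented relaxation attains it (Theorem 7). The gain over local relaxations is exponential. From a small cluster of anchors they can guarantee accuracy for $O(1/\varepsilon)$ hops. The oriented relaxation does so for $e^{c/\varepsilon}$ hops, and no estimator does so beyond $e^{C/\varepsilon}$.

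### C. Related work

*Centralized paradigm.* The semidefinite relaxation is exact for uniquely localizable noiseless networks [2], but it is sensitive to noise. For anchor-free random networks, Javanmard and Montanari [3] showed that their semidefinite program can have relative error of order $\min\{1,\varepsilon(D/r)^2\}$. Stability bounds are also known for semidefinite patch registration [4] and for sequential lateration [5]. Their constants depend on the network, through a spectral gap or the number of lateration steps.

*Distributed paradigm, initialization dependent.* Zhang et al. [6] fit rigid copies of local patches by alternating minimization. Our nonconvex starting point is a version of their cost. The idea of settling the reflections of the patches before their rotations is taken from Cucuringu, Lipman and Singer [7].

*Distributed paradigm, initialization independent.* The hull restriction is known for the second-order cone relaxation [8] and is assumed in the barycentric method of [9]. Signed and complex barycentric coordinates remove it for exact data [10], [11]. Shortest-path methods have guarantees in a cube [12], with an error term that remains at zero noise.

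*Rigidity.* The set $\operatorname{conv}SO(p)$ is described in [13] and has been used to relax consensus and mapping problems [14], [15]. Classical rigidity estimates concern maps with gradient near $SO(p)$ itself [16], [17], and unique continuation for other differential inclusions is studied in [18]. We know of no earlier rigidity estimate for the convex hull. Our proof adapts the barrier argument for nonnegative solutions of adjoint elliptic equations [19]. Our lower bound uses John's logarithmic spiral [16]. The appearance of the hyperbolic metric parallels Teichmüller's displacement theorem for quasiconformal maps [20].

## II. Convex relaxation

The *patch* of node $i$ is
$$P_i=\{i\}\cup\{j\sim i:\ d_{ij}\le5r\}.$$
It contains every node within $4r$ of $z_i$ and none beyond $6r$, so it is a clique. Also, $j\in P_i$ if and only if $i\in P_j$. Let $\nu=\max_i|P_i|$.

**Lemma 2 (Oriented charts).** *After one exchange of ranges between neighbors and one flood through the network, each node $i$ holds vectors $q_{ij}$, $j\in P_i$, such that*
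$$\|q_{ij}-Q_i(z_j-z_i)\|\le\tau:=C_0\varepsilon r. \tag{1}$$
*Here $C_0=C_0(p,\kappa)$, and the $Q_i$ are unknown orthogonal matrices with a common determinant.*

The construction is in Appendix A. We call the charts *positive* or *negative* according to this determinant. Reflecting all charts exchanges the two cases. The network can therefore try both, and Section IV shows that the cost identifies the positive one.

With positive charts, localization amounts to finding positions $x_i$ and rotations $M_i$ with $\|x_j-x_i-M_iq_{ij}\|\le\tau$. Only the constraint $M_i\in SO(p)$ is nonconvex. Setting $\mathcal R_p=\operatorname{conv}SO(p)$ gives the oriented relaxation
$$
\begin{aligned}
\underset{x,M}{\text{minimize}}\quad&\hat f(x,M)=\frac12\sum_{i}\sum_{j\in P_i}\big(\|x_j-x_i-M_iq_{ij}\|-\tau\big)_+^2\\
\text{subject to}\quad&M_i\in\mathcal R_p\ \ (i\in\mathcal V),\qquad x_i=z_i\ \ (i\in\mathcal A).
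\end{aligned}\tag{2}
$$
For positive charts, the choice $x_i=z_i$, $M_i=Q_i^\top$ is feasible and has zero cost.

In the plane, $M_i$ is a complex number in the closed unit disk. For $p=3$, the set $\mathcal R_3$ is described by a single $4\times4$ linear matrix inequality [13].

## III. Distributed sensor network localization

### A. Gradient and Lipschitz constant of $\hat f$

Each term of (2) is half the squared distance from $e_{ij}=x_j-x_i-M_iq_{ij}$ to a ball, as in [1]. Its gradient in $e_{ij}$ is the $1$-Lipschitz map $g_{ij}=e_{ij}-\mathrm P_{B(0,\tau)}(e_{ij})$, where $\mathrm P$ denotes projection. Hence
$$\nabla_{x_i}\hat f=\sum_{j\in P_i}(g_{ji}-g_{ij}),\qquad \nabla_{M_i}\hat f=-\sum_{j\in P_i}g_{ij}q_{ij}^\top .$$
Since $\|q_{ij}\|\le7r$, we have $\|e_{ij}\|^2\le3(\|x_i\|^2+\|x_j\|^2+49\|rM_i\|_F^2)$. Summing over $i$ and $j$ shows that $L=147\nu$ is a Lipschitz constant for $\nabla\hat f$ in the variables $(x,rM)$.

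### B. Parallel method

Algorithm 1 is the projected form [21] of Nesterov's method in these variables. In the plane, a node broadcasts four real numbers per iteration.

> **Algorithm 1: Parallel method**
>
> 1. Compute the charts and orient them by a flood from one anchor. Each sensor takes that anchor's position as $x_i(0)$. Anchors keep $x_i=z_i$ throughout. Neighbors exchange $q_{ij}$ and $q_{ji}$.
> 2. Set $M_i(0)=0$, $(\bar x_i,\bar M_i)=(x_i(0),0)$ and $\theta_1=1$.
> 3. For $k=1,2,\dots$, each node $i$:
>    - broadcasts $(\bar x_i,\bar M_i)$ and evaluates $g_{ij},g_{ji}$ at $(\bar x,\bar M)$;
>    - sets $x_i(k)=\bar x_i-L^{-1}\sum_{j}(g_{ji}-g_{ij})$ if it is a sensor;
>    - sets $M_i(k)=\mathrm P_{\mathcal R_p}\big(\bar M_i+(Lr^2)^{-1}\sum_jg_{ij}q_{ij}^\top\big)$;
>    - sets $\theta_{k+1}=\frac12\big(1+\sqrt{1+4\theta_k^2}\big)$ and $\bar x_i=x_i(k)+\frac{\theta_k-1}{\theta_{k+1}}\big(x_i(k)-x_i(k-1)\big)$, and updates $\bar M_i$ in the same way.

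## IV. Theoretical analysis

We first show why orientation is needed, and then turn to the accuracy of (2), the role of the anchors, and the number of iterations. The theorems are proved in Appendix C.

### A. Limits of local relaxations

Let $U$ be a ball of radius $R$. A *local fit on $U$* assigns positions to the nodes with $z_i\in U$, keeps the anchors among them in place, and matches all ranges among them to within $\varepsilon r$.

An *$R$-local relaxation* is a finite sum $\sum_UF_U$. Each $F_U$ is a convex function, with values in $[0,\infty]$, of the positions assigned to the nodes of $U$, and it vanishes on every local fit on $U$. The disk relaxation with radii $d_{ij}+\varepsilon r$ is an example. So is the relaxation that uses the exact convex hull of the local fits on every ball of radius $R$.

**Theorem 3 (Collapse onto the hull).** *Let $\varepsilon>0$, and suppose the range errors are at most $\varepsilon r/2$. There is a configuration with the anchors in place that minimizes every $R$-local relaxation and has all its nodes within $5pR/(\kappa\varepsilon)$ of $H$.*

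Such a relaxation cannot distinguish the true network from one in which the distant sensors have been pulled almost back to the hull. Enlarging the convexified neighborhoods extends its reach at most linearly. Problem (2) falls outside this class because its terms do not vanish on mirror images of the patches.

### B. Quality of the convexified problem

A reflection can act on one direction alone, whereas a rotation acts on directions in pairs. This difference survives convexification and has the following consequence. Write $p'=p/(p-1)$.

**Theorem 4 (Rigidity of the convex hull of rotations).** *Let $U\subset\mathbb R^p$ be bounded, open and connected, with smooth boundary, and let $B\subset U$ be a closed ball. Every Lipschitz map $u:U\to\mathbb R^p$ satisfies*
$$\|u-\mathrm{id}\|_{L^{p'}(U)}\le C(U,B)\Big(\|\operatorname{dist}(\nabla u,\mathcal R_p)\|_{L^1(U)}+\|u-\mathrm{id}\|_{L^1(B)}\Big).$$

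In particular, a map with gradient in $\mathcal R_p$ that is the identity on a ball is the identity everywhere. A fold along a hyperplane shows that this fails for $O(p)$.

**Theorem 5 (Localization outside the hull).** *Suppose $p+1$ anchors span a simplex whose interior $T$ is nonempty and contained in $\Omega$. Let $(x,M)$ be feasible for (2), and put $\eta=\varepsilon+\hat f(x,M)^{1/2}/r$.*

1. *If the charts are positive and $K\subset\Omega$ is compact, then $\|x_i-z_i\|\le C\eta D$ whenever $z_i\in K$.*
2. *If the charts are positive, $\partial\Omega$ is smooth and $\nu\le\Lambda n(r/D)^p$, then*
$$\Big(\frac1n\sum_{i\in\mathcal V}\|x_i-z_i\|^{p'}\Big)^{1/p'}\le C\eta D,$$
*where $C$ also depends on $\Lambda$.*
3. *If the charts are negative, then $\eta\ge c$.*

For small $\varepsilon$, exactly one orientation has optimal value zero, and all its minimizers have $\eta=\varepsilon$. The simplex $T$ may occupy a small part of $\Omega$, and its vertices may lie on $\partial\Omega$.

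In the plane, part 2 bounds the root mean squared error over all nodes, including those at the boundary. Its condition on $\nu$ holds with high probability for the random networks of Section I-A.

### C. Influence of the anchors

Now let $p=2$ and identify $\mathbb R^2$ with $\mathbb C$. In this subsection the constants depend only on $\kappa$ and the shape of $(\Omega,K)$. They are uniform over the anchor layouts considered.

**Theorem 6 (Error bound from two anchors).** *Let the charts be positive and let $K\subset\Omega$ be compact. Take two anchors at $a,b$ with $[a,b]\subset K$, and a node with $z_i\in K\setminus\{a\}$. Put $s=|b-a|$ and $t=|z_i-a|$. If $(x,M)$ keeps these two anchors in place and has every $M_j\in\mathcal R_2$, then*
$$|x_i-z_i|\le C\varepsilon t\Big(1+\Big|\log\frac ts\Big|\Big)+C\Big(1+\frac ts\Big)\Big(\varepsilon r+\sqrt{\hat f(x,M)\log\frac{eD}r}\Big).\tag{3}$$

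If the charts are negative, the theorem applies to the mirror image of the network in the line $ab$. A third anchor in $K$ therefore rules out negative charts whenever its distance from that line exceeds its bound (3).

For a layout with at least two anchors, let $\delta(z)$ be the distance from $z$ to the nearest anchor, and define
$$\beta(z)=\min\Big\{\Big|\log\frac{|b-a|}{\delta(z)}\Big|:\ a\ne b\text{ anchors},\ |z-a|=\delta(z)\Big\},$$
$$\Gamma_\varepsilon(z)=\delta(z)\,\min\{1,\ \varepsilon(1+\beta(z))\}.$$

**Theorem 7 (Optimal error at each sensor).**

1. *Let the charts be positive, let $H\subset K\subset\Omega$ with $K$ compact, and let the anchors be at least $r$ apart. Every minimizer of (2) satisfies*
$$|x_i-z_i|\le C\,\Gamma_\varepsilon(z_i)$$
*at every sensor with $z_i\in K$ and $\delta(z_i)\ge r$.*
2. *For every sensor $i$ there is an orientation-preserving homeomorphism $\Phi$ of the plane that fixes all anchors, changes every distance by at most a fraction $\kappa\varepsilon$, and satisfies $|\Phi(z_i)-z_i|\ge c\,\Gamma_\varepsilon(z_i)$. The data $d_{jk}=|z_j-z_k|$ obey the noise bound for both $(z_j)$ and $(\Phi(z_j))$. Hence every estimator errs at sensor $i$ by at least $c\,\Gamma_\varepsilon(z_i)/2$ on one of these two networks.*

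The lower bound applies even to centralized estimators of unlimited complexity that are told the orientation. If the first network meets Assumption 1(a),(b) with a fixed margin, then for small $\varepsilon$ so does the second, in the region $\Phi(\Omega)$.

Beardon and Pommerenke [22] proved that the hyperbolic density $\lambda_{\mathcal A}$ of the plane with the anchors removed is comparable to $1/(\delta(1+\beta))$, with absolute constants. The optimal error is therefore
$$\Gamma_\varepsilon(z)\asymp\min\Big\{\delta(z),\ \frac{\varepsilon}{\lambda_{\mathcal A}(z)}\Big\}.$$
Membership in $H$ plays no role in this formula. Three layouts illustrate it when $K$ is a square.

- **One cluster.** If all anchors lie within $O(r)$ of each other, the error at distance $\delta$ is of order $\delta\min\{1,\varepsilon\log(e\delta/r)\}$. This gives the exponential reach stated in Section I-B.
- **Perimeter.** Anchors on the boundary of $K$ leave an error of order $\varepsilon D$ at its center, however many there are.
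- **Grid.** A grid of $m$ anchors in $K$, with spacing well above $r$, gives error $O(\varepsilon D/\sqrt m)$. No layout improves on this order, since $\delta\ge cD/\sqrt m$ on at least half of $K$.

### D. Parallel method: convergence guarantees and iteration complexity

**Proposition 8 (Iteration complexity).** *For positive charts, the iterates of Algorithm 1 satisfy $\hat f(x(k),M(k))\le C\nu nD^2/k^2$. Suppose also that $p=2$ and that two anchors as in Theorem 6 are at distance at least $\alpha D$. Then every node in $K$ satisfies*
$$|x_i(k)-z_i|\le\frac{CD}{\alpha}\Big(\varepsilon+\frac{\nu}{k}\,\frac Dr\sqrt{\log\frac{eD}r}\Big).$$

*Proof.* In the variables $(x,rM)$, the squared distance from the initial point to the zero-cost point of Section II is at most $n(D^2+pr^2)$. By [21, Th. 4.4], the cost at step $k$ is at most $2L/(k+1)^2$ times this quantity.

In the plane, the nodes in a square of side $r$ belong to one patch, so $n\le C\nu(D/r)^2$. Substitute these bounds in (3), using $t(1+|\log(t/s)|)\le D/\alpha$ and $1+t/s\le2/\alpha$. ∎

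For fixed $\nu$ and $\varepsilon>0$, the iteration count is thus $O\big((D/r)\sqrt{\log(eD/r)}\big)$. Any distributed method needs order $D/r$ rounds to reach a sensor at distance $cD$ from the anchors.

If both orientations are run, the run with the lower cost obeys the cost bound of the proposition. Theorem 5(3), or the observation after Theorem 6, then shows that it is the positive run once $\varepsilon$ is small and $k$ is large.

## V. Concluding remarks

Local relaxations collapse toward the anchors because they admit averages of a patch and its mirror image. Excluding these averages costs one flood. In the plane, the resulting convex program is as accurate at each interior sensor as any estimator can be, up to a constant factor.

The results have limits. Optimality refers to worst-case bounded noise. Independent noise permits averaging, and we make no claim about the Cramér–Rao bound. The pointwise constants deteriorate as $K$ approaches $\partial\Omega$, and the segment or simplex spanned by the anchors in use must lie in the region. We have not determined the optimal error for general layouts when $p=3$. We have not optimized the constants or tested the method numerically.

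## Appendix A: Oriented charts

*Proof of Lemma 2.* Set $d_{jj}=0$. For $j,k\in P_i$, node $i$ forms
$$G_{jk}=\tfrac12(d_{ij}^2+d_{ik}^2-d_{jk}^2),$$
which differs from $\langle z_j-z_i,z_k-z_i\rangle$ by at most $C\varepsilon r^2$. It chooses a $p$-element set $S\subset P_i$ maximizing $\det G_{SS}$ and sets $q_{ij}=G_{SS}^{-1/2}G_{Sj}$.

The fat simplex at $z_i$ is covered by the simplices joining $z_i$ to its facets, so one of these has volume at least $cr^p$. Noise changes each determinant by at most $C\varepsilon r^{2p}$. Hence, for small $\varepsilon$, the matrix $Z$ with columns $z_j-z_i$, $j\in S$, satisfies $\det Z^\top Z\ge cr^{2p}$. The eigenvalues of $Z^\top Z$ and of $G_{SS}$ then lie in $[cr^2,Cr^2]$.

With exact data we would have $q_{ij}=Q_i(z_j-z_i)$, where $Q_i=(Z^\top Z)^{-1/2}Z^\top$ is orthogonal. The inverse square root is Lipschitz on symmetric matrices with spectrum in $[c,C]$. Rescaling by $r$ gives (1).

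Call linked nodes $i,k$ *close* if $d_{ik}\le5r/2$. Nodes within $2r$ of each other are close, and close nodes are within $3r$. The balls $B(z_i,r)$ cover the connected set $\overline\Omega$, so the graph of close pairs is connected.

If $i,k$ are close, then $P_i\cap P_k$ contains the fat simplex at $z_i$. Take the simplex in $P_i\cap P_k$ of largest volume in chart $i$. Its true volume is at least $cr^p$, while the errors in (1) change signed volumes by at most $C\varepsilon r^p$. Its signed volumes in the two charts therefore have the same sign exactly when $\det Q_i=\det Q_k$.

Flood the graph of close pairs from a root. Each newly reached node reflects its chart if its sign disagrees with its parent's. This preserves (1) and makes all determinants equal. ∎

## Appendix B: Auxiliary lemmas

Given $(x,M)$ with all $M_i\in\mathcal R_p$, define
$$F=\hat f(x,M)^{1/2},\qquad \ell_i(y)=x_i+M_iQ_i(y-z_i).$$
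The set $\mathcal R_pQ_i$ does not depend on $i$. It equals $\mathcal R_p$ for positive charts.

**Lemma 9 (Interpolation).** *There are a Lipschitz map $u:\overline\Omega\to\mathbb R^p$ and a function $\rho\ge0$, with $\rho\le CF$ and $\int_\Omega\rho^2\le Cr^pF^2$, such that*
$$\operatorname{dist}(\nabla u,\mathcal R_pQ_1)\le C(\varepsilon+\rho/r)\quad\text{a.e. in }\Omega,\tag{4}$$
$$\|u-\ell_i\|\le C(\varepsilon r+F)\quad\text{on }B(z_i,r)\cap\overline\Omega,\ \text{for every node } i.\tag{5}$$
*In particular, $\|u(z_i)-x_i\|\le C(\varepsilon r+F)$.*

*Proof.* Let $\rho_i=\max_{j\in P_i}(\|e_{ij}\|-\tau)_+$, so that $\sum_i\rho_i^2\le2F^2$. Each $M_i$ has operator norm at most one, so (1) gives
$$\|\ell_i(z_j)-x_j\|\le2\tau+\rho_i\qquad(j\in P_i).$$

Suppose $z_i$ and $z_k$ are within $3r$ of $y\in\overline\Omega$. Both patches contain the fat simplex at $y$. The affine map $\ell_i-\ell_k$ is bounded by $4\tau+\rho_i+\rho_k$ at its vertices, and hence on a ball of radius $\kappa r$ inside $B(y,r)$. Therefore
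$$\|\ell_i(y)-\ell_k(y)\|\le C(\varepsilon r+\rho_i+\rho_k).\tag{6}$$

Choose a maximal $r$-separated set $J$ of nodes. For $k\in J$ put
$$\chi_k(y)=(3r-\|y-z_k\|)_+,\qquad \phi_k=\chi_k\Big/\sum_{l\in J}\chi_l .$$
Every point of $\overline\Omega$ is within $2r$ of a node of $J$, and within $3r$ of at most $C$ of them. So the denominator is at least $r$, and $\|\nabla\phi_k\|\le C/r$. Define
$$u=\sum_{k\in J}\phi_k\ell_k,\qquad \rho(y)^2=\sum_{k\in J:\ \|y-z_k\|\le3r}\rho_k^2 .$$
The bounds on $\rho$ are immediate, and (5) follows from (6).

Finally, fix $l\in J$ with $\|y-z_l\|\le3r$. Since $\sum_k\nabla\phi_k=0$, at almost every $y$ we have
$$\nabla u=\sum_k\phi_kM_kQ_k+\sum_k(\ell_k-\ell_l)\nabla\phi_k^\top .$$
The first sum lies in the convex set $\mathcal R_pQ_1$. By (6), the second is at most $C(\varepsilon+\rho/r)$. ∎

For the planar results we use the Cauchy transform of a bounded, compactly supported function $\mu$,
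$$w(y)=\frac1\pi\int\frac{\mu(\zeta)}{y-\zeta}\,dA(\zeta).$$
It is continuous, belongs to $W^{1,2}_{\rm loc}$, and satisfies $\bar\partial w=\mu$ and $\|\partial w\|_{L^2(\mathbb C)}=\|\mu\|_{L^2(\mathbb C)}$ [23, Ch. 4]. Write $w[y,a]=(w(y)-w(a))/(y-a)$.

**Lemma 10 (Cauchy transform).** *Let $D=1$ and let $\mu$ vanish outside $\Omega$. For $a,b,z\in\overline\Omega$ with $s=|b-a|>0$ and $t=|z-a|>0$,*
$$|w[b,a]|\le C\|\mu\|_\infty\log\frac es,\qquad |w[z,a]-w[b,a]|\le C\|\mu\|_\infty\Big(1+\Big|\log\frac ts\Big|\Big).\tag{7}$$
*Moreover, on $\overline\Omega$,*
$$|w|\le Cr\|\mu\|_\infty+C\|\mu\|_2\sqrt{\log(e/r)}.\tag{8}$$

*Proof.* We have
$$w[y,a]=-\frac1\pi\int\frac{\mu(\zeta)}{(y-\zeta)(a-\zeta)}\,dA .$$
For $0<|y-a|\le m$,
$$\int_{|\zeta-a|\le2m}\frac{dA}{|y-\zeta||a-\zeta|}\le C\log\frac{em}{|y-a|}.\tag{9}$$
Indeed, the part with $|\zeta-a|\le2|y-a|$ is a constant by scaling, and elsewhere the integrand is at most $2|\zeta-a|^{-2}$. Taking $m=1$ gives the first bound in (7).

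For the second, take $m=\max\{s,t\}$. On $|\zeta-a|\le2m$, apply (9) to the two kernels separately. Outside this disk their difference has modulus
$$\frac{|z-b|}{|z-\zeta||a-\zeta||b-\zeta|}\le\frac{8m}{|\zeta-a|^3},$$
whose integral there is a constant.

For (8), split the integral defining $w(y)$ at $|y-\zeta|=r$, and apply the Cauchy–Schwarz inequality to the outer part. ∎

## Appendix C: Proofs of the theorems in Section IV

*Proof of Theorem 3.* Let $\ell=4pR/(\kappa\varepsilon)$. Let $\Pi$ be the projection onto the convex set
$$H'=\{y:\operatorname{dist}(y,H)\le2R+\ell\},$$
and let $\Psi(y)$ be the average of $\Pi$ over $B(y,\ell)$. Put $x_i=\Psi(z_i)$. The map $\Psi$ takes values in $H'$, which gives the stated distance bound. It is the identity at points within $2R$ of $H$.

Since $\Pi$ is $1$-Lipschitz, $\|\nabla\Psi\|\le1$ in operator norm. The symmetric difference of $B(y,\ell)$ and $B(y',\ell)$ has at most $2p\|y-y'\|/\ell$ times the volume of either ball. Thus $\nabla\Psi$ is $(2p/\ell)$-Lipschitz.

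Let $U=B(y_0,R)$. If $U$ contains an anchor, then $x_i=z_i$ for all its nodes, and this is a local fit. Otherwise, write
$$\Psi(y)=\nabla\Psi(y_0)\,y+\gamma(y).$$
On $U$, the map $\gamma$ has Lipschitz constant at most $2pR/\ell=\kappa\varepsilon/2$. By the singular value decomposition, $\nabla\Psi(y_0)$ is a convex combination of orthogonal matrices $O_k$. So $\Psi$ is the same convex combination of the maps $y\mapsto O_ky+\gamma(y)$.

Each of these maps changes the length of a link in $U$ by at most $(\kappa\varepsilon/2)(r/\kappa)=\varepsilon r/2$, and so produces a local fit. By convexity, $F_U(x)=0$ for every $U$. ∎

*Proof of Theorem 4.* We use two published facts about a bounded connected smooth domain $U$.

- **(F1)** For any open ball $B'$ with closure in $U$, there is $\varphi\in C^2(\overline U)$ with $\varphi>0$ in $U$, $\varphi=0$ on $\partial U$, and $\nabla\varphi\ne0$ on $\overline U\setminus B'$ [24, Ch. I, Lemma 1.1].
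- **(F2)** For each $v\in W^{1,1}(U;\mathbb R^p)$, there is an affine map $v_0$ with skew-symmetric gradient such that $\|v-v_0\|_{L^{p'}(U)}\le C\|\operatorname{sym}\nabla v\|_{L^1(U)}$ [25, Ch. II].

Here $\operatorname{sym}X=(X+X^\top)/2$. We also write $X:Y=\operatorname{tr}X^\top Y$.

*Step 1: an algebraic inequality.* If $Q$ is a rotation, the eigenvalues of $I-\operatorname{sym}Q$ come in equal pairs $1-\cos\vartheta_k$, with one additional zero when $p$ is odd. Hence $E=I-\operatorname{sym}Q$ satisfies
$$0\preceq E\preceq\tfrac12(\operatorname{tr}E)\,I.\tag{10}$$
These inequalities are affine in $Q$, so they hold throughout $\mathcal R_p$.

Write $\nabla u=M+N$, where $M(y)$ is the point of $\mathcal R_p$ nearest to $\nabla u(y)$. Put
$$v=\mathrm{id}-u,\qquad E=I-\operatorname{sym}M,\qquad \omega=\operatorname{tr}E,\qquad W=\omega I-E.$$
Then $\operatorname{sym}\nabla v=E-\operatorname{sym}N$. By (10),
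$$\|E\|_F\le\omega,\qquad \tfrac12\omega I\preceq W\preceq\omega I .$$

*Step 2: a compatibility identity.* For smooth $v$, the matrix field $S=(\operatorname{div}v)I-\operatorname{sym}\nabla v$ satisfies
$$\sum_{j,k}\partial_j\partial_kS_{jk}=\Delta\operatorname{div}v-\Delta\operatorname{div}v=0 .$$
Let $\psi\in C^2(\overline U)$ vanish on $\partial U$ together with its gradient. Two integrations by parts give $\int_US:\nabla^2\psi=0$. This extends to Lipschitz $v$ by approximation in $W^{1,1}$. Since $\|S-W\|\le C\|N\|$,
$$\int_UW:\nabla^2\psi\le C\|\nabla^2\psi\|_\infty\|N\|_{L^1(U)}.\tag{11}$$

*Step 3: a barrier.* Let $B'$ be the open ball concentric with $B$ and of half its radius. Take $\varphi$ from (F1), and set
$$\psi=e^{\lambda\varphi}-1-\lambda\varphi,\qquad\lambda>0 .$$
This function and its gradient vanish on $\partial U$. Moreover,
$$
\begin{aligned}
W:\nabla^2\psi&=\lambda^2e^{\lambda\varphi}\,\nabla\varphi^\top W\nabla\varphi+\lambda(e^{\lambda\varphi}-1)\,W:\nabla^2\varphi\\
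&\ge\lambda e^{\lambda\varphi}\,\omega\,\Big(\tfrac\lambda2\|\nabla\varphi\|^2-p\|\nabla^2\varphi\|\Big).
\end{aligned}
$$
Fix $\lambda=\lambda(U,B)$ so large that the last expression is at least $\omega$ on $U\setminus B'$. On $B'$ it is at least $-C\omega$. Then (11) yields
$$\int_U\omega\le C\int_{B'}\omega+C\|N\|_{L^1(U)} .$$

*Step 4: conclusion.* Take a smooth cutoff $\chi\ge0$ that is supported in $B$ and equals one on $B'$. Since $\omega=\operatorname{div}v+\operatorname{tr}N\ge0$,
$$\int_{B'}\omega\le\int\chi\omega=-\int\langle\nabla\chi,v\rangle+\int\chi\operatorname{tr}N .$$
Together with Step 3, this gives
$$\|\operatorname{sym}\nabla v\|_{L^1(U)}\le CX,\qquad X:=\|v\|_{L^1(B)}+\|N\|_{L^1(U)} .$$
By (F2), $\|v-v_0\|_{L^{p'}(U)}\le CX$, and so $\|v_0\|_{L^1(B)}\le CX$. All norms on the space of affine maps are equivalent, so $\|v_0\|_{L^{p'}(U)}\le CX$ as well. The triangle inequality completes the proof. ∎

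*Proof of Theorem 5.* Scale so that $D=1$. Take $u$ from Lemma 9 and put $v=\mathrm{id}-u$. For either orientation, (4) gives $\|\nabla u\|\le1+C\eta$. Consequently
$$\langle v(y),y'-y\rangle\le\langle v(y'),y'-y\rangle+C\eta\|y'-y\|^2\tag{12}$$
whenever $y,y'$ lie in the closure of a convex open subset of $\Omega$.

Choose $B=B(y_0,s_0)$ with $B(y_0,2s_0)\subset T$. At each vertex $a$ of $T$ we have $\|v(a)\|\le C\eta$ by (5). For $y\in B$, inequality (12) then gives $\langle v(y),a-y\rangle\le C\eta$. Every vector of length $s_0$ is a convex combination of the vectors $a-y$. Hence
$$\|v\|\le C\eta\quad\text{on }B.\tag{13}$$

*Part 1.* Choose a connected smooth open set $U$ with $K\cup B\subset U\subset\Omega$. Theorem 4, with (4) and (13), gives $\|v\|_{L^{p'}(U)}\le C\eta$.

Let $s_1=\operatorname{dist}(K,\partial U)/3$. For $y\in K$ with $v(y)\ne0$, average (12) over $y'$ in the ball of radius $s_1$ centered at $y+s_1v(y)/\|v(y)\|$. The left side averages to $s_1\|v(y)\|$, and the right side to at most $C\eta$. Thus $\|v\|\le C\eta$ on $K$, and (5) gives the claim.

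*Part 2.* Apply Theorem 4 with $U=\Omega$. Each set $B(z_i,r)\cap\Omega$ contains a ball of radius $cr$. On this set, $v$ is within $C\eta r$ of the affine map $\mathrm{id}-\ell_i$, whose value at $z_i$ is $z_i-x_i$. Equivalence of norms on affine maps gives
$$\|x_i-z_i\|^{p'}\le Cr^{-p}\int_{B(z_i,r)\cap\Omega}\|v\|^{p'}+C(\eta r)^{p'} .$$
No point lies in more than $\nu$ of the balls $B(z_i,r)$. Sum over $i$ and use $\nu r^{-p}\le\Lambda n$.

*Part 3.* An orthogonal matrix of determinant $-1$ has the eigenvalue $-1$, so its trace is at most $p-2$. For negative charts, (4) therefore gives $\operatorname{div}v\ge2-C\eta$. By the divergence theorem and (13), the mean of $\operatorname{div}v$ over $B$ is at most $C\eta$. Hence $\eta\ge c$. ∎

*Proof of Theorem 6.* Scale so that $D=1$, and put
$$z=z_i,\qquad \Theta=\varepsilon r+F\sqrt{\log(e/r)},\qquad \Xi=\varepsilon\log(e/s)+\Theta/s .$$
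Note that $\varepsilon+F\le\Xi$. Take $u$ from Lemma 9 and put $v=\mathrm{id}-u$. The elements of $\mathcal R_2$ are the multiplications by complex numbers of modulus at most one. So (4) implies
$$|\bar\partial v|\le C(\varepsilon+\rho/r),\qquad \operatorname{Re}\partial v\ge-C(\varepsilon+\rho/r),\tag{14}$$
where $\|\rho/r\|_2\le CF$ and $\|\rho/r\|_\infty\le CF/r$.

*Step 1: reduction to a holomorphic function.* Split $\bar\partial v=\mu_1+\mu_2$ with $|\mu_1|\le C\varepsilon$ and $|\mu_2|\le C\rho/r$. Extend both parts by zero outside $\Omega$, and let $w_1,w_2$ be their Cauchy transforms. By Weyl's lemma, $g=v-w_1-w_2$ is holomorphic in $\Omega$.

By (8), $|w_2|\le C\Theta$. Hence, by (5), the function $\tilde v=g+w_1$ satisfies
$$|\tilde v(a)|+|\tilde v(b)|\le C\Theta,\qquad |x_i-z_i|\le|\tilde v(z)|+C\Theta .\tag{15}$$

*Step 2: Harnack's inequality.* Choose connected smooth open sets with $K\subset U\Subset U'\Subset\Omega$. The function $h=\operatorname{Re}g'$ is harmonic. By (14) and the identity $\|\partial w_k\|_2=\|\mu_k\|_2$, its negative part has $L^2(\Omega)$ norm at most $C(\varepsilon+F)$. The mean value property then gives $h\ge-C\Xi$ on $U'$.

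The mean of $h$ on the segment $[a,b]$ is $\operatorname{Re}g[b,a]$. By (7) and (15),
$$\operatorname{Re}g[b,a]\le|\tilde v[b,a]|+|w_1[b,a]|\le C\Xi .$$
So $h\le C\Xi$ at some point of $K$. Harnack's inequality for the nonnegative function $h+C\Xi$ gives $|h|\le C\Xi$ on a fixed neighborhood of $\overline U$. The interior gradient estimate then gives $|g''|=\|\nabla h\|\le C\Xi$ on $U$.

Any two points of $U$ are joined in $U$ by a path of length at most $C$ times their distance. Integrating twice along such a path, we obtain
$$|g[y,a]-g'(a)|\le C\Xi\,|y-a|\qquad(y\in K\setminus\{a\}).\tag{16}$$

*Step 3: conclusion.* Let $m=\max\{s,t\}\le1$. From (7), (15) and (16),
$$
\begin{aligned}
|\tilde v[z,a]|&\le|\tilde v[b,a]|+|g[z,a]-g[b,a]|+|w_1[z,a]-w_1[b,a]|\\
&\le C\Theta/s+Cm\,\Xi+C\varepsilon\big(1+|\log(t/s)|\big).
\end{aligned}
$$
Furthermore,
$$m\log(e/s)=m\log(e/m)+m\log(m/s)\le1+|\log(t/s)| .$$
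The middle term is therefore absorbed by the other two. Since $|\tilde v(z)|\le|\tilde v(a)|+t\,|\tilde v[z,a]|$, the bound (3) follows from (15). ∎

*Proof of Theorem 7.* Write $\delta=\delta(z_i)$ and $\beta=\beta(z_i)$, and let the anchors $a,b$ attain the minimum that defines $\beta$.

*Part 1.* Minimizers have $\hat f=0$. Apply (3) with $t=\delta\ge r$ and $s\ge r$. Since $r(1+t/s)\le2\delta$, we get
$$|x_i-z_i|\le C\varepsilon\delta(1+\beta).$$
Also, $\|\nabla u\|\le C$ by (4), and $a$ is joined to $z_i$ in $\Omega$ by a path of length at most $C\delta$. With (5), this gives $|x_i-a|\le C\delta$, and hence $|x_i-z_i|\le C\delta$. The two bounds prove part 1.

*Part 2.* Put $\varepsilon'=\kappa\varepsilon$ and consider two maps. The first is
$$\Phi_1(y)=y+\varepsilon'(\delta-|y-z_i|)_+ .$$
It fixes the anchors, changes distances by at most a fraction $\varepsilon'$, and moves $z_i$ by $\varepsilon'\delta$.

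The second fixes $a$ and rotates each circle $|y-a|=\varrho$ about $a$ through the angle
$$\vartheta(\varrho)=\min\Big\{1,\ \varepsilon'\big(\beta-|\log(\varrho/\delta)|\big)_+\Big\}.$$
Call this map $\Phi_2$. Since $|\varrho\,\vartheta'(\varrho)|\le\varepsilon'$, both $\Phi_2$ and its inverse are $(1+\varepsilon')$-Lipschitz. So $\Phi_2$ also changes distances by at most a fraction $\varepsilon'$. By the definition of $\beta$, the angle vanishes on every circle that contains another anchor. The point $z_i$ moves by
$$2\delta\sin\frac{\vartheta(\delta)}2\ge\frac\delta2\min\{1,\varepsilon'\beta\}.$$

Both maps are orientation-preserving homeomorphisms, and one of them moves $z_i$ by at least $c\,\Gamma_\varepsilon(z_i)$. Links have length at most $r/\kappa$, so their lengths change by at most $\varepsilon r$. An estimator receives the same input from the two networks. It must therefore miss one of the two positions of sensor $i$ by at least half their distance. ∎
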